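# One Telescoping Sum to Optimize All Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touati and Ollivier proved that a forward-backward (FB) representation of a reward-free Markov decision process yields an optimal policy for every bounded reward. Their proof ends with an appeal to Bellman's optimality theorem. We give a direct proof that quotes no result from dynamic programming: the return of any competing strategy is bounded, term by term, by a sum that telescopes to the FB value. The proof holds on arbitrary measurable spaces and against history-dependent strategies. The same sum also gives the goal-space version and both guarantees for inexact representations, with sharp constants. The telescoping device is classical; the contribution is to reduce all four theorems to it.

## 1. Introduction

We ask how much theory is needed to see that one representation can encode the optimal policies of all rewards. The main theorem of Touati and Ollivier [TO21, Theorem 2] concerns policies $\pi_z$ that maximize $F(s,a,z)^\top z$ and whose successor measures factor as $F^\top B$. It asserts that for each reward, an explicit value of $z$ makes $\pi_z$ optimal.

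The original proof shows that the $Q$-function of this policy solves the Bellman optimality equation. It then takes as known that such a solution is the optimal $Q$-function. The whole comparison with other policies lies in this quoted step. The guarantees for inexact representations use it again, together with auxiliary rewards and three perturbation propositions.

Here we compare the policies directly, with these results.

- We prove the main theorem in full (Theorem 2) from the definition of a return and one inequality. There is no optimality equation, contraction or fixed point, and the existence of an optimal policy is not assumed.
- The same proof covers goal spaces (Theorem 3).
- Keeping an error term in the same sum gives both approximation theorems [TO21, Theorems 8 and 9]. The constant $3$ in the optimality gap becomes $2$, which is sharp (Theorem 4).

## 2. Problem and Notation

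Fix measurable spaces $S$ and $A$, a transition kernel $P(ds'\mid s,a)$, and a discount $\gamma\in(0,1)$. All functions and policies are measurable.

A *strategy* $\sigma$ chooses each action $a_t$, possibly at random, from the history $(s_0,a_0,\dots,s_t)$. Given this history and $a_t$, the next state has law $P(\cdot\mid s_t,a_t)$. A *policy* $\pi$ is a strategy whose choice $\pi(s)$ depends only on the current state. If this choice is random, $h(s,\pi(s))$ denotes the average of $h(s,\cdot)$ over it. Any rule for breaking ties in an $\arg\max$ is allowed.

For a bounded reward $r\colon S\times A\to\mathbb R$, the *return* of $\sigma$ is
$$\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s_t,a_t).$$
We write it $Q^\sigma_r(s_0,a_0)$ when the first action is imposed, and $V^\sigma_r(s_0)$ when $\sigma$ chooses it. Both are bounded by $\|r\|_\infty/(1-\gamma)$. Their suprema over $\sigma$ are $Q^\star$ and $V^\star$, and a policy is *optimal* if it attains both everywhere.

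The *successor measure* of a policy is
$$M^\pi(s_0,a_0,X):=\sum_{t\ge0}\gamma^t\Pr\big((s_t,a_t)\in X\mid s_0,a_0,\pi\big).$$
Integrating term by term gives $Q_r^\pi(s_0,a_0)=\int r\,dM^\pi(s_0,a_0,\cdot)$.

## 3. Bounding All Returns via a Telescoping Sum

**Core idea.** Start with finite $S$ and $A$, and let $P_\sigma$ be the state-action transition matrix of a policy $\sigma$. The matrix $M^\sigma=\sum_t\gamma^tP_\sigma^t$ has nonnegative entries and is the inverse of $\mathrm{Id}-\gamma P_\sigma$.

Suppose that $M^{\pi_z}=F_z^\top B$ and that $\pi_z$ maximizes $F_z^\top z$ at each state. Given $r$, put $z=Br$, $\pi=\pi_z$ and $f=F_z^\top z$. The first assumption gives $f=M^\pi r$. The second gives $P_\sigma f\le P_\pi f$ for every $\sigma$. Hence
$$M^\sigma r=M^\sigma(\mathrm{Id}-\gamma P_\pi)f\ \le\ M^\sigma(\mathrm{Id}-\gamma P_\sigma)f=f=M^\pi r .$$
So no policy earns more than $\pi$. The cancellation $M^\sigma(\mathrm{Id}-\gamma P_\sigma)f=f$ is a telescoping sum. When written along trajectories, it requires neither a finite space nor a stationary competitor.

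**General statement.** The definition and the theorem are those of [TO21].

**Definition 1 (Forward-backward representation).** Let $Z=\mathbb R^d$, and let $\rho$ be a measure on $S\times A$. An *FB representation* consists of maps $F\colon S\times A\times Z\to Z$ and $B\colon S\times A\to Z$, and policies $(\pi_z)_{z\in Z}$, such that for all $z,s,a$,
$$\pi_z(s)\in\arg\max_{b\in A}F(s,b,z)^\top z,\tag{1}$$
$$M^{\pi_z}(s,a,ds',da')=F(s,a,z)^\top B(s',a')\,\rho(ds',da').\tag{2}$$

**Theorem 2 (Touati–Ollivier).** *Take an FB representation and a bounded reward $r$ for which $z_R:=\int rB\,d\rho$ exists. Then $\pi_{z_R}$ is optimal for $r$, and $Q^\star(s,a)=F(s,a,z_R)^\top z_R$.*

The complete proof opens Appendix B.

## 4. Comparing and Reusing the Proof

**What is removed.** The table lists what each proof needs after integrating the reward and writing the one-step recursion of a fixed policy. Numbers refer to [TO21].

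| Result | Original proof | Present proof |
|---|---|---|
| Theorems 2 and 4 (exact) | Passage to the optimality equation; Bellman's theorem, quoted | One telescoping sum |
| Theorem 8 (uniform error) | Bellman's theorem; an auxiliary reward; Propositions 17 and 18 | The same sum, with an error term |
| Theorem 9 (pointwise error) | Bellman's theorem; an auxiliary reward; Proposition 19; resolvent algebra | The same sum, with the same error term |

The usual proof of Bellman's theorem shows that a nonlinear operator is a contraction, then identifies its fixed point with the supremum of all returns. On general spaces it must also deal with the measurability of suprema. In Appendix B, only two strategies appear at a time and $Q^\star$ is never integrated, so these steps disappear.

**Limitations.** The saving is measured by counting each proof together with the results it quotes. A reader who grants the classical criterion that a policy greedy for its own $Q$-function is optimal already gets Theorem 2 in two lines, as in [TO21, Section 3].

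That criterion is the entire difficulty: each of its finite instances is an instance of Theorem 2 (Proposition 6). Any complete proof must therefore establish it. Ours does so by a standard verification argument, and we do not claim a new proof of the criterion, or one shorter than its best textbook proofs.

## 5. Related work

The closest work is [TO21], from which we keep the first step of integrating the reward against (2). Theorem 2 is restated with a proof sketch in [TRO23], and [BRMK26] gives a maximum-entropy analogue. [ZJE26] shows that exact representations of finite spaces require $d\ge|S\times A|$, which makes the inexact case the relevant one in practice. Further error bounds for FB appear in [DKPM25].

The optimality criterion goes back to Howard [How60] and Blackwell [Bla65]. Bounding all returns by a function that satisfies a one-step inequality is the verification argument of dynamic programming, or weak duality for its linear program [Put94, Chapter 6]. The same telescoping underlies potential-based reward shaping [NHR99]. Identity (8) below is the performance difference lemma [KL02].

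The bound $2\eta/(1-\gamma)$ in Theorem 4 is a state-action counterpart of the known bound for approximate policy iteration when the policies converge [Ber18, Section 2.4.2]. These references are given for credit; the proofs use none of them.

## 6. Conclusion

The FB conditions express each reward as a temporal difference of $F^\top z_R$. Summing this difference along the trajectories of a competitor proves optimality for exact representations, and gives the sharp worst-case gap for inexact ones.

## Outline of the Appendices

- Appendix A states the results on goal spaces, inexact representations and the classical criterion. Theorem 2 depends on none of them.
- Appendix B proves Theorem 2, then the results of Appendix A.

## A. Extended Results: Goal Spaces and Inexact Representations

### A.1 Rewards Defined on a Goal Space

Let $\varphi\colon S\times A\to G$ be a feature map, and let $M^\pi(s,a,dg)$ be the image of the successor measure under $\varphi$. In this subsection, $B$ and $\rho$ are defined on $G$.

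**Theorem 3 (Goal spaces; [TO21, Theorem 4]).** *Assume (1), and assume that for some function $\bar m$ and all $z,s,a$,*
$$M^{\pi_z}(s,a,dg)=\big(F(s,a,z)^\top B(g)+\bar m(s,z,g)\big)\,\rho(dg).$$
*Let $R=r\circ\varphi$ be a bounded reward for which $z_R:=\int rB\,d\rho$ exists, and put $\bar V^z(s):=\int \bar m(s,z,g)\,r(g)\,\rho(dg)$. Then:*

1. *$Q^{\pi_z}_R(s,a)=F(s,a,z)^\top z_R+\bar V^z(s)$ for every $z$.*
2. *$\pi_{z_R}$ is optimal for $R$, so this formula gives $Q^\star$ at $z=z_R$.*
3. *If $\bar m=0$, then $Q^\star(s,a)=\sup_zF(s,a,z)^\top z_R$.*

### A.2 Inexact Representations Have Proportional Optimality Gaps

Now take $F$, $B$ and $\pi_z$ as in Definition 1, assuming (1) but not (2). Fix a bounded reward $r$ for which $z_R$ exists, and write
$$\pi:=\pi_{z_R},\qquad f(s,a):=F(s,a,z_R)^\top z_R,\qquad e:=Q^\pi_r-f .$$

**Theorem 4 (Pointwise and uniform gaps).** *Assume $\eta:=\|e\|_\infty<\infty$. For every strategy $\sigma$,*
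$$(Q_r^\sigma-Q_r^\pi)(s_0,a_0)\le\sum_{t\ge1}\gamma^t\,\mathbb E\big[e(s_t,a_t)-e(s_t,\pi(s_t))\mid s_0,a_0,\sigma\big].\tag{3}$$
*Moreover,*
$$\|V^\star-V_r^\pi\|_\infty\le\frac{2\eta}{1-\gamma},\qquad \|Q^\star-Q_r^\pi\|_\infty\le\frac{2\gamma\eta}{1-\gamma},\qquad \|Q^\star-f\|_\infty\le\frac{(1+\gamma)\eta}{1-\gamma}.\tag{4}$$

To recover the statements of [TO21], let $\hat M$ be the right side of (2) at $z=z_R$, so that $e(s,a)=\int r\,d(M^\pi-\hat M)(s,a,\cdot)$. For any norm $\|\cdot\|$ on functions and norm $\|\cdot\|'$ on measures with $\int h\,d\mu\le\|h\|\,\|\mu\|'$, we get
$$\eta\le\|r\|\,\sup_{s,a}\big\|(M^\pi-\hat M)(s,a,\cdot)\big\|'.$$
Thus (4) gives part 3 of [TO21, Theorem 8], with constants $2$ and $1+\gamma$ in place of $3$ and $2$. Part 1 is the case of $\|r\|_\infty$ and the $L^1(\rho)$ norm of densities. Part 2 is the case of $\max(\|r\|_\infty,\|r\|_{\rm Lip})$ and the Kantorovich–Rubinstein norm.

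In a finite space with $\rho>0$, we have $e=E\,\mathrm{diag}(\rho)\,r$, where $E$ is the matrix of densities of $M^\pi-\hat M$. For an optimal policy $\sigma=\pi^\star$, inequality (3) reads
$$0\le Q^\star-Q_r^\pi\le\sum_{t\ge0}\gamma^{t+1}P_{\pi^\star}^t\,(P_{\pi^\star}-P_\pi)\,E\,\mathrm{diag}(\rho)\,r,$$
which is [TO21, Theorem 9].

**Remark 5 (The constants are sharp).** Take one state, $A=\{+1,-1\}$, $r(a)=a$ and $\rho$ uniform. Let $d=1$, $F=1$, $B(+1)=1$ and $B(-1)=\frac{1+\gamma}{1-\gamma}$. The two actions tie in (1); let $\pi$ choose $-1$.

Then $M^\pi(a,\cdot)=\delta_a+\frac\gamma{1-\gamma}\delta_{-1}$, so $(M^\pi-\hat M)(a,\cdot)=\delta_a-\rho$. The $L^1(\rho)$ error, $\|r\|_\infty$ and $\eta$ all equal $1$. We have
$$V^\star=-V_r^\pi=\tfrac1{1-\gamma},\qquad Q^\star(a)=a+\tfrac\gamma{1-\gamma},\qquad Q_r^\pi(a)=a-\tfrac\gamma{1-\gamma},\qquad f=-\tfrac\gamma{1-\gamma},$$
so all three bounds in (4) are equalities.

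### A.3 The Main Theorem Contains the Classical Criterion

Call a policy $\pi$ *self-greedy* for $r$ if $\pi(s)$ maximizes $Q^\pi_r(s,\cdot)$ at every state $s$.

**Proposition 6.** *Let $S$ and $A$ be finite, and let $\pi$ be self-greedy for $r$. Then some FB representation has $\pi_{z_R}=\pi$.*

## B. Proofs

**Proof of Theorem 2.** Write $\pi:=\pi_{z_R}$ and $Q:=Q_r^\pi$. Integrating $r$ against (2) gives $Q(s,a)=F(s,a,z_R)^\top z_R$. So (1) gives
$$Q(s,a)\le Q(s,\pi(s))\quad\text{for all }s,a.\tag{5}$$
Splitting off the term $t=0$ in the return of $\pi$ gives
$$r(s,a)=Q(s,a)-\gamma\int Q(s',\pi(s'))\,P(ds'\mid s,a).\tag{6}$$
Along the trajectories of any strategy $\sigma$, apply (6) and then (5):
$$\begin{aligned}
\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s_t,a_t)
&=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q(s_t,a_t)-\gamma Q(s_{t+1},\pi(s_{t+1}))\big]\\
&\le\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q(s_t,a_t)-\gamma Q(s_{t+1},a_{t+1})\big]
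\;=\;\mathbb E\,Q(s_0,a_0).
\end{aligned}\tag{7}$$
The last sum telescopes, and its remainder vanishes because $Q$ is bounded.

If $a_0$ is imposed, (7) says $Q_r^\sigma\le Q$. If $\sigma$ chooses $a_0$, then (7) and (5) give $V_r^\sigma(s_0)\le Q(s_0,\pi(s_0))=V_r^\pi(s_0)$. Hence $\pi$ is optimal and $Q^\star=Q$. ∎

**Proof of Theorem 3.** The function $r\,(F^\top B+\bar m)$ is $\rho$-integrable because $R$ is bounded, and its integral is $Q_R^{\pi_z}(s,a)$. Since $rB$ is integrable, so is $r\bar m$, and part 1 follows.

The term $\bar V^{z_R}(s)$ does not depend on the action, so (1) still implies (5) for $Q=Q_R^{\pi_{z_R}}$. Then (6) and (7), with reward $R$, give part 2.

If $\bar m=0$, then $F(s,a,z)^\top z_R=Q_R^{\pi_z}(s,a)\le Q^\star(s,a)$, with equality at $z=z_R$. This is part 3. ∎

**Proof of Theorem 4.** Let $Q:=Q_r^\pi$. The first line of (7) uses only (6), which holds for every policy. Regrouping its absolutely convergent series gives
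$$\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s_t,a_t)=\mathbb E\,Q(s_0,a_0)+\sum_{t\ge1}\gamma^t\,\mathbb E\big[Q(s_t,a_t)-Q(s_t,\pi(s_t))\big].\tag{8}$$
Since $Q=f+e$ and $\pi$ maximizes $f$,
$$Q(s,a)-Q(s,\pi(s))\le e(s,a)-e(s,\pi(s))\le2\eta.\tag{9}$$
With $a_0$ imposed, (8) and (9) give (3) and $Q_r^\sigma-Q\le2\gamma\eta/(1-\gamma)$.

With $a_0$ chosen by $\sigma$, (9) also gives $\mathbb E\,Q(s_0,a_0)\le V_r^\pi(s_0)+2\eta$. Hence $V_r^\sigma-V_r^\pi\le2\eta/(1-\gamma)$.

Taking suprema over $\sigma$ proves the first two bounds in (4), since both gaps are nonnegative. The third follows from $Q^\star-f=(Q^\star-Q)+e$. ∎

**Proof of Proposition 6.** First, every reward has a self-greedy policy. Among the finitely many deterministic policies, pick $\mu$ maximizing $\sum_sV^\mu(s)$, and let $\sigma$ be a deterministic policy maximizing $Q^\mu$ at each state. In (8), applied to $\mu$ and $\sigma$, every term with $t\ge1$ is nonnegative. So
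$$V^\sigma(s)\ge\max_aQ^\mu(s,a)\ge V^\mu(s).$$
By the choice of $\mu$, these are equalities at every state, so $\mu$ is self-greedy.

We now follow the construction of [TO21, Proposition 6]. Take $Z=\mathbb R^{S\times A}$, let $\rho$ be the counting measure, and let $B(s,a)$ be the basis vector indexed by $(s,a)$. Then $z_R=r$. Viewing each $z$ as a reward, choose a self-greedy policy $\pi_z$ for it, with $\pi_r:=\pi$.

Let $F(s,a,z)$ be the vector $M^{\pi_z}(s,a,\cdot)$. Then (2) holds by construction. Since $F(s,a,z)^\top z=Q_z^{\pi_z}(s,a)$, so does (1). ∎
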